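# The Recourse Cost of Approximate Fairness in Online Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair online correlation clustering, nodes arrive one at a time, and each protected group has a quota on its share of every non-singleton cluster. An algorithm may exceed the quotas by a factor $1+\rho$ and is compared with the best exactly fair clustering. Balkanski, Chatzitheodorou and Maggiori (2025) obtained a constant competitive ratio with $O(\log n)$ recourse per node when $\rho$ and the quotas are constants. We determine how far their guarantees can be improved. Let $0<\rho\le1$, let all quotas be at least $a\le1/2$, and allow the groups to overlap. For every ratio $c\ge c_0/\rho$, where $c_0$ is an absolute constant, and for all large $n$, the optimal worst-case recourse is
$$\Theta\left(\frac{\log n}{\log(c\rho)}+\frac1\rho\log\Big(1+\frac1{\rho+ca}\Big)\frac{\log n}{\log c}\right).$$
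For disjoint groups only the first term remains. For $1\le c\le1/(44\rho)$, recourse linear in $n$ is necessary. The lower bounds hold even if the arrival sequence is known in advance. The matching algorithm attains ratio $O(1/\rho)$ with recourse $O(\log n/\rho)$ for arbitrary quotas, and it runs in polynomial time for fixed $\rho,a>0$.

**Keywords:** correlation clustering, fairness, recourse, lower bounds

## 1. Introduction

A clustering that drives decisions about people should fit the data, keep any one group from dominating a cluster, and rarely reassign an individual when others arrive. We quantify the conflict between these goals for correlation clustering, where pairs of nodes are labeled similar or dissimilar and a partition pays for each label that it contradicts.

Fair correlation clustering has mostly been studied offline (Ahmadian et al., 2020; Ahmadi et al., 2020). We use the model of Ahmadian and Negahbani (2023). Groups, also called colors, may overlap, and color $i$ may occupy at most an $a_i$ fraction of a non-singleton cluster. A clustering is $\rho$-fair if it meets these quotas up to a factor $1+\rho$. For $a=\min_i a_i$, their offline algorithm finds a $\rho$-fair clustering whose cost is within $O(1/(\rho a))$ of the fair optimum.

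In the online problem, irrevocable decisions force a linear competitive ratio (Mathieu et al., 2010). Cohen-Addad et al. (2022) proved that $\Theta(\log n)$ cluster changes per node, called recourse, are necessary and sufficient for a constant ratio. The closest work to ours is that of Balkanski et al. (2025), who added $\rho$-fairness. Their Theorems 1 and 4 give recourse $O(\log n/(\rho a))$ and ratio $O(1/(\rho^4a^5))$. Thus fairness is asymptotically free when its parameters are constants. However, the lower bound that they match uses no colors, so it does not tell us whether any dependence on $\rho$ or $a$ is needed.

*How much recourse does fairness require at a given competitive ratio?*

We answer this question up to absolute constants. Define
$$\Phi=\frac1{\log(c\rho)}+\frac{\log\big(1+1/(\rho+ca)\big)}{\rho\log c}.$$

**Theorem** *There is an absolute constant $c_0$ such that the following holds for $\rho\in(0,1]$, $a\in[0,1/2]$ and $n\ge n_0(c,\rho,a)$. Consider $\rho$-fair, $c$-competitive algorithms on $n$-node instances whose quotas are all at least $a$.*

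1. *If $c\ge c_0/\rho$, the optimal recourse is $\Theta(\Phi\log n)$. If the colors are required to be disjoint, it is $\Theta(\log n/\log(c\rho))$.*
2. *If $1\le c\le1/(44\rho)$, the recourse is $\Omega(n/c^2)$, even for two disjoint colors.*

Taking $c=c_0/\rho$ improves the guarantees of Balkanski et al. to ratio $O(1/\rho)$ and recourse $O(\log n/\rho)$, with no dependence on the quotas or the number of colors. This ratio is optimal among algorithms with sublinear recourse. The recourse is optimal for small $a$, even if the ratio may be any fixed polynomial in $1/\rho$.

The theorem also isolates the price of fairness. Without colors, recourse $O(\log n/\log c)$ suffices, by the case $\rho=1$. With overlapping colors and $a\le\rho/c$, the recourse is larger by a factor $\Theta(\rho^{-1}\log(2/\rho))$, however large $c$ is.

Our lower bounds are worst-case over quota vectors. The one for overlapping colors uses a number of colors that depends on $c,\rho,a$, but not on $n$. We do not locate the threshold between the two parts of the theorem beyond a constant factor.

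**Technical overview.** Like Cohen-Addad et al. (2022), we attach a fixed set of nodes, which we call hubs, to cliques of geometrically increasing size. Without colors, this forces one move per scale. We use overlapping colors to force many moves at every scale. As a clique grows, it alternates between two states. In one, it is exactly fair together with its hubs, so the hubs must join it. In the other, it is exactly fair without them, and keeping them would require removing far more of its other nodes. Most hubs must then be singletons.

Our algorithm starts from the agreement decomposition and delays the return of unclustered nodes, as do Cohen-Addad et al. (2022) and Balkanski et al. (2025). The latter algorithm keeps or splits an unfair cluster as a whole. Ours removes a few nodes, and stops removing a node once it has been removed often enough. The main step is to show that the nodes protected in this way fit within the fairness slack.

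## 2. Problem Statement and Preliminaries

**Correlation clustering.** Similar pairs are the edges of a graph. The cost of a partition $\mathcal C$ is the number of edges between clusters plus the number of non-edges inside clusters. Neighborhoods are closed, so $u\in N(u)$. If $\mathcal C(u)$ is the cluster of $u$, then
$$2\operatorname{cost}(\mathcal C)=\sum_u|N(u)\triangle\mathcal C(u)|.\tag{1}$$

**Fairness.** There are color classes $V_1,\dots,V_l$ with known quotas $a_1,\dots,a_l\in[a,1]$. A cluster $C$ is *$\rho$-fair* if $|C|=1$ or $|C\cap V_i|\le(1+\rho)a_i|C|$ for all $i$. *Fair* means $0$-fair. The colors are *disjoint* if each node has exactly one. A node is *blank* if its only color is a dummy color with quota $1$.

**Online arrival and competitive ratio.** The node arriving at time $t$ reveals its colors and its edges to earlier nodes. We write $G_t$ for the resulting graph, $N_t(u)$ for neighborhoods in it, and $d_t(u)=|N_t(u)|$ for degrees. Let $\mathrm{OPT}_t$ be the minimum cost of a fair clustering of $G_t$. An algorithm is $\rho$-fair and *$c$-competitive* if its output at every time $t$ is $\rho$-fair and costs at most $c\cdot\mathrm{OPT}_t$.

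**Recourse.** An algorithm outputs a label for each node, and two nodes share a cluster exactly when they share a label. The recourse of a node is the number of times its label changes. The recourse of the algorithm is the maximum over nodes and instances. One sequence of labelings must serve all nodes, as in Appendix B.1 of Balkanski et al. (2025).

Logarithms are natural unless a base is shown. Constants in asymptotic notation are absolute.

## 3. The Lower Bound

Every instance in this section is fixed in advance, and the bounds hold for every sequence of labeled clusterings on it. Thus they also apply to algorithms that know the future.

**Theorem 1** *Let $\rho\in(0,1]$, $a\in[0,1/2]$, $c\ge2/\rho$ and $n\ge n_0(c,\rho,a)$. There is an $n$-node instance, with quotas at least $a$ and a number of colors independent of $n$, on which every $\rho$-fair, $c$-competitive algorithm has recourse $\Omega(\Phi\log n)$.*

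We prove one lemma for each term of $\Phi$, under the hypotheses of the theorem.

**Lemma 2** *Two disjoint colors with quotas at least $1/2$ can force recourse $\Omega(\log n/\log(c\rho))$.*

**Lemma 3** *If $\rho(1+ca)\le1/2300$, overlapping colors with quotas at least $a$ can force recourse*
$$\Omega\left(\frac1\rho\log\Big(1+\frac1{\rho+ca}\Big)\frac{\log n}{\log c}\right).$$

**Proof of Theorem 1.** If Lemma 3 applies, take the harder of the two instances. Otherwise $\rho=\Omega(1)$ or $\rho ca=\Omega(1)$. The second term of $\Phi$ is then $O(1/\log c)$, so Lemma 2 suffices. ∎

The theorem extends to the expected recourse of randomized algorithms that are always $\rho$-fair and $c$-competitive in expectation. Each argument below counts label changes between two consecutive designated times, called *checkpoints*, and uses the cost guarantee only at these two times. On the instance built for ratio $4c$, Markov's inequality gives both guarantees with probability at least $1/2$.

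### 3.1. The Instance Skeleton

Fix integers $k_1\ge1$ and $b\ge2$, and let $k_s=k_1b^{s-1}$. An independent set $Z$ of $k_J$ *hubs* arrives first. Levels $s=1,\dots,J$ follow.

At level $s$, we divide $Z$ into consecutive groups of size $k_s$. For each group, a new clique $K$ arrives, adjacent to that group and to nothing else. We denote the group by $Z_K$. The hubs and the cliques of the current level are *live*.

After the checkpoints of the level, we *seal* each clique $K$ by adding $H$ blank nodes. They are adjacent to each other and to $K$, and to nothing else.

Before sealing, each clique of level $s$ will have at most $Qk_s$ nodes. Here $Q,k_1,b$ depend only on $c,\rho,a$. Consequently, during level $s$,
$$\text{each hub has at most }2Qk_s/b\text{ neighbors in sealed cliques.}\tag{2}$$

Let $n_1$ be the total number of nodes other than the sealing nodes, and set $H=\lfloor cn_1^2\rfloor+1$. Since $n_1\le k_J(1+JQ)$, the instance has at most $Cb^{6J}$ nodes, where $C$ depends only on $c,\rho,a$. For large $n$ we may therefore take $J=\Omega(\log n/\log b)$, and pad the end of the instance with isolated nodes.

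At each checkpoint we will exhibit a fair clustering in which every sealed clique is a cluster. It makes no error at a sealing node, so $\mathrm{OPT}\le n_1^2$.

**Lemma 4** *At a checkpoint, no cluster of the algorithm contains both a live node and a node of a sealed clique.*

**Proof** Suppose that a live node $y$ is clustered with a node $x$ of a sealed clique. Each of the $H$ sealing nodes of that clique is either clustered with its non-neighbor $y$ or separated from its neighbor $x$. The cost is at least $H>c\cdot\mathrm{OPT}$. ∎

### 3.2. Overlapping Colors

**Proof of Lemma 3.** Choose a rational $\sigma\in[16\rho,17\rho]$, and let
$$\Gamma=\max\Big\{2,\min\Big\{\frac1\sigma,\frac1{ca}\Big\}\Big\},\qquad \delta_0=\sigma\max\{1,33ca\Gamma\},$$
where $1/0=\infty$. Choose a rational $\delta\in[\delta_0,2\delta_0]$. We have $\Gamma\le1/\sigma\le c$ and $ca\Gamma\le\max\{1,2ca\}$. Hence $\sigma\le\delta\le2300\rho(1+ca)\le1$. Set
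$$q=\lceil32c/\delta\rceil,\qquad r=\lfloor\log_{1+\delta}\Gamma\rfloor\ge1,\qquad Q=\Gamma q,\qquad b=\lceil4Q\rceil.$$
Since $q\le33c/\delta\le33c^2$, we have $\log b=O(\log c)$.

*The batches.* Fix a level $s$ and write $k=k_s$. Each clique arrives in batches $0,\dots,r$, and has size $M_j=qk(1+\delta)^j$ after batch $j$. All cliques of the level receive batch $j$ before any receives batch $j+1$. Checkpoint $j$ is the time at which batch $j$ is complete.

*The colors.* For each odd $j\le r$ we introduce a *palette* of $p$ colors, each with quota
$$\alpha_j=\frac{k}{\sigma M_j}.$$
This number does not depend on the level, and all levels use the same palettes. Our choices give
$$\max\Big\{a,\frac1q\Big\}\le\frac1{\sigma q\Gamma}\le\alpha_j\le\frac1{\sigma q}\le\frac1{32}.$$
Each node $v$ carries a fraction $f_j(v)$ of the colors in palette $j$, where
$$f_j(v)=\begin{cases}
1&\text{for hubs},\\
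\alpha_j-k/M_0&\text{in batch }0,\\
\alpha_j&\text{in batches }1,\dots,j-1,\\
\alpha_j+k/(\delta M_{j-1})&\text{in batch }j,\\
0&\text{in later batches.}
\end{cases}$$
These fractions are rational and independent of the level. They lie in $[0,1]$, because $k/M_0=1/q$ and $k/(\delta M_{j-1})\le1/(32c)$. Let $p$ be their common denominator. Choose an even $k_1$ that makes every batch size an integer multiple of $p$.

Within each batch, assign the cyclic shifts of an interval of $f_j(v)p$ colors equally often. Every color of palette $j$ then appears on exactly an $f_j(v)$ fraction of the batch. All nodes also carry the dummy color.

*The optimum.* At checkpoint $j'$, a color of palette $j$ appears in $K$ exactly $\alpha_jM_{j'}-k$ times if $j'<j$, and exactly $\alpha_jM_j$ times if $j'\ge j$. Thus $K$ is fair at every checkpoint, and it stays fair when sealed.

Adding $Z_K$ raises this count by $k$. The result is $\alpha_jM_{j'}$ if $j'<j$, and $(1+\sigma)\alpha_jM_j\le\alpha_jM_{j'}$ if $j'>j$. Hence $K\cup Z_K$ is fair at every even checkpoint.

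By (2), a hub has at most $k/2$ sealed neighbors. At even checkpoints we use the clusters $K\cup Z_K$. At odd checkpoints we use the clusters $K$ and make the hubs singletons. At checkpoint $j$ this gives
$$\mathrm{OPT}\le|Z|k\quad(j\text{ even}),\qquad \mathrm{OPT}\le2|Z|M_j\quad(j\text{ odd}).$$

Divide the hubs into $|Z|/2$ consecutive pairs. Each pair lies in one group.

*Even checkpoints.* Separating a pair cuts at least $M_j\ge qk$ edges between that pair and its clique. Therefore the algorithm separates at most $c|Z|/q\le|Z|/32$ pairs.

*Odd checkpoints.* Let $y$ be the number of nodes of live cliques that are singletons at checkpoint $j$. By (1), $yM_j\le4c|Z|M_j$, so $y\le4c|Z|$.

Let $W$ be the set of live nodes that are not singletons. By Lemma 4, $W$ is a union of non-singleton clusters. Sum their fairness constraints and average over palette $j$. There are at most $2M_j|Z|/k$ live nodes, so
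$$\sum_{v\in W}\big(f_j(v)-\alpha_j\big)\le\rho\alpha_j|W|\le\frac{2\rho}{\sigma}|Z|\le\frac{|Z|}8.$$
Over each live clique, the numbers $f_j(v)-\alpha_j$ sum to zero, and each is at most $1/(32c)$. The left side is therefore at least
$$(1-\alpha_j)|W\cap Z|-\frac{y}{32c}\ge\frac{|W\cap Z|}2-\frac{|Z|}8.$$
It follows that $|W\cap Z|\le|Z|/2$. Thus at most $|Z|/4$ pairs are together.

*The recourse.* Between consecutive checkpoints of a level, at least $|Z|/4-|Z|/32\ge|Z|/5$ pairs switch between together and apart. In each such pair, some hub changes its label. Hence the average hub has recourse at least $rJ/5$.

Finally,
$$r=\Omega\Big(\frac{\log\Gamma}{\rho(1+ca)}\Big)=\Omega\Big(\frac1\rho\log\Big(1+\frac1{\rho+ca}\Big)\Big).$$
For $ca\ge1$, the last step uses $\log(1+x)\le x$. For $ca<1$, it uses $1/(\rho+ca)\le17\Gamma$. Since $J=\Omega(\log n/\log c)$, the lemma follows. ∎

### 3.3. Two Disjoint Colors

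In this subsection every node is red or blank, and the hubs are blank.

**Proof of Lemma 2.** Let $q=\lfloor1/(20\rho)\rfloor$, and suppose first that $2400c\le q^2$. Give red the quota $q/(q+1)$. Use the skeleton with $k_1=10$, $Q=q$ and $b=\lceil2400c/q\rceil$. Then $2\le b\le q$ and $b=O(c\rho)$.

At a level with group size $k$, each of the $g=|Z|/k$ cliques consists of $M=qk$ red nodes. The only checkpoint comes when they have all arrived. The sets $K\cup Z_K$ and the sealed cliques are fair. By (2) and $k\le M/b$, we have $\mathrm{OPT}\le3|Z|M/b$.

Among the algorithm's clusters that meet $K$, let $C_K$ minimize $e_K=|C_K\triangle(K\cup Z_K)|$. By (1),
$$\sum_Ke_K\le\frac{6c|Z|}b=\frac{6cgM}{qb}\le\frac{gM}{400}.$$
So at least $0.95g$ cliques have $e_K\le M/20$. Their clusters $C_K$ are distinct, and each has at least $0.95(q+1)k$ nodes. By $\rho$-fairness, the blank fraction of each is at least $(1-\rho q)/(q+1)\ge0.95/(q+1)$. By Lemma 4, these blank nodes are hubs.

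Select exactly $0.9k$ hubs from each of these clusters. At level $s$ this gives a set $Y_s$ of at least $0.85|Z|$ hubs. They carry at most $|Z|/k_s$ labels, and each label appears on at most $k_s$ of them.

The set $Y_s\cap Y_{s+1}$ has at least $0.7|Z|$ hubs. At most $(|Z|/k_{s+1})k_s\le|Z|/2$ of them have the same label at both checkpoints. Thus the average hub has recourse at least $(J-1)/5=\Omega(\log n/\log(c\rho))$.

Now suppose that $2400c>q^2$. Then $c=O((c\rho)^2)$, so it suffices to force recourse $\Omega(\log n/\log c)$. This needs no colors, and follows the idea of Cohen-Addad et al. (2022). Let $b=\lfloor4c\rfloor+1$, and start with two isolated nodes $z,z'$. For $s=1,2,\dots$, add a clique of $b^s$ nodes adjacent to $z$, and also to $z'$ when $s$ is even.

After step $s$, make each clique a cluster and add to the newest one its neighbors among $z,z'$. This shows that $\mathrm{OPT}\le4b^{s-1}<b^s/c$. Separating $z,z'$ for even $s$, or joining them for odd $s$, costs at least $b^s$. So one of them changes its label between any two consecutive steps. ∎

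For ratios well below $1/\rho$, the cliques need not grow from one round to the next.

**Proposition 5** *If $1\le c\le1/(44\rho)$ and $n\ge n_0(c)$, two disjoint colors with quotas at least $1/2$ can force recourse $\Omega(n/c^2)$.*

**Proof** Let $q=\lfloor10c\rfloor+1$, so that $\rho q\le1/4$, and give red the quota $q/(q+1)$. Two blank nodes $z,z'$ arrive first and stay isolated. In each round, a new clique of $2q$ red nodes arrives and is then sealed with $\lfloor5cq\rfloor+1$ blank nodes. After sealing, $\mathrm{OPT}=0$, so $z$ and $z'$ are apart.

Just before sealing, adding $z,z'$ to the red clique shows that $\mathrm{OPT}\le5q$. As in Lemma 4, no new red node is clustered with a sealed node. Suppose that $z,z'$ are apart. A non-singleton cluster with $x$ new red nodes then has at most one other node, so $x(q+1)\le(q+1/4)(x+1)$. This gives $x\le3q/2$. Each new red node is thus separated from at least $q/2$ others, and the cost is at least $q^2/2>5cq$, a contradiction.

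Hence $z,z'$ are joined and separated in every round. A round has $O(c^2)$ nodes. ∎

## 4. The Algorithm

We now show that Theorem 1 and Lemma 2 are tight.

**Theorem 6** *There is an absolute constant $c_0$ such that, for $\rho\in(0,1]$, $a\in[0,1/2]$ and $c\ge c_0/\rho$, some deterministic online algorithm is $\rho$-fair and $c$-competitive on all instances with quotas at least $a$. For $n\ge c$, its recourse is $O(\Phi\log n)$. For disjoint colors, a variant has recourse $O(\log n/\log(c\rho))$. Both run in polynomial time for fixed $\rho,a>0$.*

The algorithm has a parameter $\kappa$ and uses
$$\theta=\frac\rho{20},\quad \kappa\ge\frac{30}\theta,\quad \lambda=\sqrt{\kappa\theta},\quad \xi=\min\Big\{\frac{30}{\kappa a},\frac4\theta\Big\},\quad h=\lceil\log_{1+\theta}(1+\xi)\rceil.$$

### 4.1. The Agreement Algorithm

Two nodes *agree* if $|N(u)\triangle N(v)|<\epsilon\max\{d(u),d(v)\}$. A node is *heavy* if it agrees with more than a $1-\epsilon$ fraction of its neighborhood. AGREEMENT keeps each edge whose endpoints agree and include a heavy node, and returns the connected components. We fix $\epsilon\le1/100$ to be a sufficiently small absolute constant.

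We call the non-singleton components *cores*. All other nodes are *loose*.

**Lemma 7 (Cohen-Addad et al., 2021; see Lemma 3 and Properties 2 and 5 in Balkanski et al., 2025)** *The cost of AGREEMENT is $O(1)$ times the unconstrained optimum. If $u$ lies in a core $A$, then $|N(u)\setminus A|\le3\epsilon d(u)$ and $|A\setminus N(u)|\le9\epsilon|A|$. In particular, $d(u)/2\le|A|\le2d(u)$.*

The next lemma lets us follow a core over time. One direction is Lemma 8 of Cohen-Addad et al. (2022). We prove both in Appendix A.

**Lemma 8** *Suppose that $u$ and $v$ lie in cores at both times $t-1$ and $t$. They share a core at time $t-1$ if and only if they do at time $t$.*

Link cores at consecutive times when they intersect. By Lemma 8, the links form disjoint paths, which we call *tracks*. A *stay* of a node is a maximal time interval in which it is not loose. Each stay takes place in a single track.

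The *mark* $m_t(u)$ is the degree of $u$ at the last time $s\le t$ at which $u$ was loose and $d_s(u)\ge2$. It is zero if there was no such time. Marks are nondecreasing, and they are constant during a stay.

**Lemma 9** *At every time $t$, $\sum_um_t(u)=O(\mathrm{OPT}_t)$.*

This plays the role of Lemmas 10 and 11 of Balkanski et al. (2025), but it allows degrees to have grown arbitrarily since they were marked. The proof is in Appendix A.

### 4.2. The Algorithm Skeleton

At each time $t$, we run AGREEMENT. For each core $A$ we form its *pool*
$$P=\{u\in A:d_t(u)\ge\lambda m_t(u)\}.$$
The subroutine UPDATE selects a set $S\subseteq P$, whose nodes receive the label of the track. Every node that is not selected is a singleton with its own fixed label.

A node leaves a pool only by becoming loose. We call this a *departure*, and its *weight* is the node's degree at that time. Successive departures of one node have weights that grow by a factor of at least $\lambda\ge2$, and the last weight is at most its mark. By Lemma 9,
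$$\text{all departures up to time }t\text{ have total weight }O(\mathrm{OPT}_t).\tag{3}$$

### 4.3. The Subroutines

Each track divides time into *windows*. A window has a fixed *scale* $L$, the size of the pool at its start.

**TRIM** takes $P$ and $L$. Let $k$ be the least number of nodes whose removal from $P$ leaves at most $(1+4\theta)a_iL$ nodes of each color $i$. TRIM returns a set $R\subseteq P$ with
$$|R|\le\gamma k,\qquad |V_i\cap(P\setminus R)|\le(1+5\theta)a_iL\quad\text{for all }i.$$
Here $\gamma\ge1$. Exhaustive search gives $\gamma=1$, and Appendix B gives efficient implementations.

**UPDATE** stores, for each track, the output $S$, the scale $L$, and the scale $L_S$ at which an output was last chosen. It also stores a set $X$ and the number $D$ of departures in the current window. Initially the sets are empty and the numbers are zero. Step 6 below *strikes* and *evicts* nodes, and this history defines two subsets of the pool:

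- The *benched* set $B$ contains $u$ if this track struck $u$ in the current window. It also contains $u$ if $u$ was struck during its current stay and $\kappa m_t(u)>L$.
- The *protected* set $\Pi$ contains $u$ if $u$ was evicted $2h+1$ times during its current stay.

---

**Algorithm 1** UPDATE, for a core $A$ with pool $P$

1. Add the number of new departures to $D$, and set $S\leftarrow S\cap P$. If $|S|<(1-5\theta)L_S$, set $S\leftarrow\emptyset$. We call this a *collapse*.
2. If $|P|>(1+\theta)L$, start a new window with $L\leftarrow|P|$, $X\leftarrow\emptyset$ and $D\leftarrow0$.
3. While some color has $|V_i\cap(P\setminus X)|>(1+5\theta)a_iL$, add all of $V_i\cap(P\setminus X)$ to $X$.
4. Call the current time *calm* if $|X|\le\theta L/\kappa$. If it is calm, let $R=X\cap P$. Otherwise let $R=\mathrm{TRIM}(P,L)$.
5. Let $T=P\setminus\big(B\cup(R\setminus\Pi)\big)$, and test the following conditions.
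   - **(C1)** $|A|\le2L$, $D\le\theta L$ and $|T|\ge(1-4\theta)L$.
   - **(C2)** The time is calm, or $|T|\ge|S|+\kappa|R|$.
   - **(C3)** $S\ne\emptyset$, or $L\ge\lambda L_S$.
6. If all three hold, *commit*. Strike the nodes of $R\setminus(B\cup\Pi)$, call those that lie in $S$ evicted, and set $S\leftarrow T$ and $L_S\leftarrow L$.
7. Return $S$.

---

A node becomes benched only after a strike, so $S\cap B=\emptyset$ at all times. Thus every node that a commit removes from $S$ is evicted, and a protected node is never evicted. Also, $X$ only grows during a window, so the calm times of a window precede its other times.

## 5. Analysis of the Fairness

**Theorem 10** *Every output of the algorithm is $\rho$-fair.*

The set $P\setminus R$ has few nodes of each color, so we need only control the protected nodes. We first count strikes.

**Lemma 11** *In a window of scale $L$, there are at most $7\theta L/\kappa$ strikes, excluding those of the first commit if that commit is not calm. The track makes at most $30L/\kappa$ strikes in total up to the end of this window.*

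**Lemma 12** *A set committed at scale $L$ has at most $(1+6\theta)a_iL$ nodes of color $i$.*

**Proof of Theorem 10.** A nonempty output is a subset of the last committed set and has at least $(1-5\theta)L_S$ nodes. Apply Lemma 12 and the inequality $(1+6\theta)/(1-5\theta)\le1+\rho$. ∎

**Proof of Lemma 11.** A node is struck at most once per window. Calm commits strike only nodes of $X$, so they make at most $\theta L/\kappa$ strikes.

Consider the non-calm commits that are not first in the window. The commit preceding them leaves $|S|\ge(1-4\theta)L$, and each of them increases $|S|$ by at least $\kappa|R|$. No collapse occurs between these commits, because (C3) would then forbid further commits in the window. By (C1), departures between them remove at most $\theta L$ nodes. Since $|S|\le(1+\theta)L$, their sets $R$ have total size at most $6\theta L/\kappa$. This proves the first claim.

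Now take a window with a commit. Let $L'$ be the scale of the previous such window, or zero if there is none. Then $\theta L\le2(L-L')$. Suppose that the first commit is not calm. If $S\neq\emptyset$ just before it, then
$$\kappa|R|\le(1+\theta)L-(1-5\theta)L'\le13(L-L').$$
If $S=\emptyset$, then $L\ge2L'$ by (C3), and $\kappa|R|\le(1+\theta)L\le4(L-L')$. So the window has at most $27(L-L')/\kappa$ strikes. These bounds telescope. ∎

**Proof of Lemma 12.** We use induction over the commits of the track. It suffices to show that $|\Pi\cap V_i|\le\theta a_iL$. Let $L^-=L(1+\theta)^{-h}$.

The $2h+1$ evictions of a protected node lie in distinct windows. Hence its first $h+1$ evictions occurred at scales at most $L^-$. Lemma 11 gives
$$h|\Pi|\le30L^-/\kappa.\tag{4}$$

For a second bound, note that a pool node omitted from a committed set is benched for the rest of that window, as long as its stay lasts. So an evicted node can return during the same stay only at the first commit of a later window. A protected node returned $h$ times between its first $h+1$ evictions. It therefore belongs to the first committed sets of $h$ distinct windows of scale at most $L^-$.

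By induction, such a set at scale $L'$ has at most $2a_iL'$ nodes of color $i$. The scales that are at most $L^-$ sum to at most $2L^-/\theta$. Hence
$$h|\Pi\cap V_i|\le4a_iL^-/\theta.\tag{5}$$

Combining (4), (5) and $a_i\ge a$, we obtain
$$|\Pi\cap V_i|\le\frac{\xi a_iL}{h(1+\theta)^h}\le\theta a_iL,$$
because $\theta h(1+\theta)^h\ge(1+\theta)^h-1\ge\xi$. ∎

## 6. Analysis of the Recourse

**Theorem 13** *The recourse of the algorithm is $O\big(1+\log_\lambda n+h(1+\log_{\kappa/4}n)\big)$.*

**Proof** Fix a node $u$. It is loose between stays, so each change of its label is an entry into or an exit from an output set. It suffices to count exits, which are departures, collapses or evictions.

For any $x>1$,
$$\text{at most }1+\log_xn\text{ stays of }u\text{ contain a time with }d_t(u)\ge x\,m_t(u).\tag{6}$$
Indeed, every stay but the first has a mark of at least $2$, and after a stay counted in (6) the mark is at least $x$ times larger.

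By (C1) and Lemma 7, whenever $u$ belongs to a set committed at scale $L$,
$$L/4\le d_t(u)\le4L.\tag{7}$$

*Departures.* By (6), $u$ enters a pool in at most $1+\log_\lambda n$ stays. Each has at most one departure, and the other stays have no exits.

*Collapses.* Suppose that $u$ exits through $j\ge1$ collapses in one stay, during which its degree grows from $d'$ to $d''$. The last commit before each collapse contains $u$. By (C3), the scales of these commits grow by factors of at least $\lambda$. Then (7) gives $\lambda^{j-1}\le16d''/d'$, so $j\le5+\log_\lambda(d''/d')$. Degrees never decrease, so the sum over the stays above is $O(1+\log_\lambda n)$.

*Evictions.* A stay has at most $2h+1$ evictions. If it has two, then $u$ returned after being struck, which requires $\kappa m_t(u)\le L$. By (7), $d_t(u)\ge(\kappa/4)m_t(u)$ at that time. By (6), there are at most $1+\log_{\kappa/4}n$ such stays. Hence there are at most $(1+\log_\lambda n)+2h(1+\log_{\kappa/4}n)$ evictions. ∎

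## 7. Analysis of the Competitive Ratio

**Theorem 14** *At every time $t$, the output costs $O(\gamma\kappa)\cdot\mathrm{OPT}_t$.*

Fix $t$ and an optimal fair clustering $\mathcal O$. For a core $A$, let $\omega(A)$ be the total weight of the departures from its track so far. Define
$$\Delta(A)=\min_{u\in A}|A\triangle\mathcal O(u)|,\qquad \beta(A)=|A|\Delta(A)+\sum_{u\in A}m_t(u)+\omega(A).$$

**Lemma 15** *If UPDATE returns $S$ for the core $A$, then $|A|\,|A\setminus S|=O(\gamma\kappa)\beta(A)$.*

**Proof of Theorem 14.** The output costs at most the cost of AGREEMENT plus $\sum_A|A|\,|A\setminus S|$. By the triangle inequality and (1), $\sum_A|A|\Delta(A)$ is at most twice the combined cost of AGREEMENT and $\mathcal O$. Lemmas 7 and 9 and (3) now give $\sum_A\beta(A)=O(\mathrm{OPT}_t)$. Apply Lemma 15. ∎

**Proof of Lemma 15.** Write $N=|A|$ and omit the argument $A$. Every $u\in A\setminus P$ has $m_t(u)>N/(2\lambda)$, so
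$$N|A\setminus P|\le2\lambda\beta.\tag{8}$$
We consider four cases, each assuming that the earlier ones fail. In the first three we can afford to split all of $A$, as in Lemma 6 of Balkanski et al. (2025).

*Case 1: $|A\setminus P|>\theta N/2$ or $\Delta>\theta N$.* Then $N^2=O(\lambda/\theta)\beta=O(\kappa)\beta$.

From now on, $N\le(1+\theta)|P|\le(1+\theta)^2L\le2L$. Let $O$ be the cluster of $\mathcal O$ that attains $\Delta$. It is not a singleton, and $|O|\le(1+\theta)^3L\le(1+4\theta)L$. Since $O$ is fair, removing $P\setminus O$ is feasible in the definition of $k$. Thus $k\le\Delta$.

Each of the first $\lceil L/2\rceil$ departures in the window leaves a pool of size at least $L/2$, and so has weight at least $L/4$. Hence
$$\omega\ge\min\{D,L/2\}\cdot L/4.\tag{9}$$

*Case 2: $D>\theta L$ or $\gamma k>\theta L$.* By (9) or by $k\le\Delta$, respectively, $N^2=O(\gamma/\theta)\beta$.

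From now on, the same two inequalities give
$$N(k+D)\le8\beta.\tag{10}$$
Moreover, $|P|\ge L-D\ge(1-\theta)L$ and $|R|\le\theta L$. Lemma 11 gives $|B|\le30L/\kappa\le\theta L$. So (C1) holds.

*Case 3: (C3) fails.* Then $L<\lambda L_S$, and the last committed set has lost more than $\theta L_S$ nodes through departures. By (7), each has weight at least $L_S/4$. Therefore
$$N^2\le4\lambda^2L_S^2\le16\lambda^2\omega/\theta\le16\kappa\beta.$$

*Case 4: (C1) and (C3) hold.* Either $T$ is committed, or the time is not calm and (C2) fails. In both situations, with $B$ and $R$ as in Step 5,
$$|P\setminus S|\le|B|+|R|+\kappa\gamma k.\tag{11}$$

Let $R^*$ attain $k$. We bound $X$ by a local-ratio argument in the style of Bar-Yehuda and Even (1985). The set $X$ is a disjoint union of the sets added in Step 3. Each consists of more than $(1+5\theta)a_iL$ nodes of some color $i$, of which at most $(1+4\theta)a_iL$ lie in $P\setminus R^*$. So at least a $\theta/2$ fraction of each set lies in $R^*$ or has departed during this window. Hence
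$$|X|\le2(k+D)/\theta.\tag{12}$$
In particular, $|R|\le|X|+\gamma k=O(\gamma\kappa)(k+D)$.

Next consider the nodes struck in this window. If the current time is calm, they all lie in $X$. Otherwise, Lemma 11 bounds their number by $7|X|$ plus the strikes of a non-calm first commit. The latter number at most $\gamma(k+D)$: removing $R^*$ and the nodes that have since departed would have been feasible at that commit.

Every other benched node has $m_t(u)>L/\kappa\ge N/(2\kappa)$, so there are at most $2\kappa\beta/N$ of them. Substituting into (11) gives
$$N|P\setminus S|\le O(\gamma\kappa)N(k+D)+2\kappa\beta.$$
Together with (8) and (10), this proves the lemma. ∎

**Proof of Theorem 6.** Use TRIM with $\gamma\le2$, implemented as in Appendix B when $a>0$. By Theorem 14, the ratio is at most $c_1\kappa$ for an absolute constant $c_1\ge1$. Set $\kappa=c/c_1$ and $c_0=600c_1^2$. Then $\kappa\ge30/\theta$, and
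$$\log\lambda=\Omega(\log(c\rho)),\qquad \log(\kappa/4)=\Omega(\log c),\qquad \xi=O\Big(\frac1{\rho+ca}\Big).$$
Since $h\le1+2\log(1+\xi)/\theta$, Theorem 13 gives recourse $O(\Phi\log n)$. Theorem 10 gives fairness.

For disjoint colors, omit Steps 3 and 4, condition (C2), and all strikes. Choose $T$ with $S\subseteq T\subseteq P$ so that it has exactly
$$\min\{|V_i\cap P|,\lfloor(1+5\theta)a_iL\rfloor\}$$
nodes of each color $i$. This is possible because $L$ never decreases. Lemma 12 is now immediate. Since $|P\setminus T|\le k$, Lemma 15 holds with $B=\emptyset$, $R=P\setminus T$ and $\gamma=1$; in Case 4 we simply have $|P\setminus S|\le k$. There are no evictions, so the proof of Theorem 13 gives recourse $O(1+\log_\lambda n)$. ∎

Theorems 1 and 6, Lemma 2 and Proposition 5 together prove the theorem stated in the introduction.

## Appendix A. Structural Properties of the Agreement Decomposition

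**Proof of Lemma 8.** For distinct $u,v$, let $I_t=|N_t(u)\cap N_t(v)|$ and $M_t=\max\{d_t(u),d_t(v)\}$. By Lemma 7, if the two nodes share a core, then
$$I_t\ge(1-18\epsilon)(1-3\epsilon)M_t\ge0.75M_t.$$
If they lie in different cores, then $I_t\le6\epsilon M_t\le0.06M_t$.

In one step, each of $I$ and $M$ increases by zero or one, and $M_{t-1}\ge2$. If the nodes shared a core at time $t-1$, then $I_t\ge0.75M_{t-1}\ge0.5M_t$, so they still do. If they did not, then $I_t\le0.06M_{t-1}+1\le0.56M_t$, so they still do not. ∎

**Proof of Lemma 9.** Let $\mathcal O$ be an optimal fair clustering of $G_t$. Put $e(v)=|N_t(v)\triangle\mathcal O(v)|$ and $\eta=\epsilon/4$. Call $v$ *young* at a time $s\le t$ if $\eta d_s(v)<e(v)$.

Take $u$ with a positive mark, recorded at time $s=s_u$. We claim that, at time $s$, either $u$ is young or more than $\eta d_s(u)$ nodes of $N_s(u)$ are young.

Suppose not. At most $e(u)\le\eta d_s(u)$ nodes of $N_s(u)$ lie outside $\mathcal O(u)$. So at least a $1-2\eta$ fraction of $N_s(u)$ consists of nodes $v\in\mathcal O(u)$ that are not young. For each of them,
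$$|N_s(u)\triangle N_s(v)|\le|N_t(u)\triangle N_t(v)|\le e(u)+e(v)\le2\eta\max\{d_s(u),d_s(v)\}.$$
Thus $u$ is heavy. Since $d_s(u)\ge2$, it agrees with a neighbor other than itself, and AGREEMENT keeps that edge. This contradicts the fact that $u$ is loose at time $s$.

The claim gives
$$\eta\,m_t(u)\le e(u)+\big|\{v\in N_{s_u}(u):v\text{ is young at time }s_u\}\big|.$$
A node $v$ is counted on the right only by nodes in its neighborhood at the last time it is young. There are fewer than $e(v)/\eta$ of these. Summing over $u$ and using (1) gives $\sum_um_t(u)\le2(\eta^{-1}+\eta^{-2})\mathrm{OPT}_t$. ∎

## Appendix B. Running Time

Every step other than TRIM takes polynomial time. We give two implementations of TRIM.

**Fixed $\rho,a>0$.** We obtain $\gamma=2$. If $P$ has at most $(1+5\theta)a_iL$ nodes of every color $i$, return $\emptyset$. Otherwise $k>\theta aL$. Solve the linear program
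$$\min\sum_{v\in P}x_v\quad\text{subject to}\quad\sum_{v\in V_i\cap P}(1-x_v)\le(1+4\theta)a_iL\ \text{ for all }i,\qquad x\in[0,1]^P.$$
Its value is at most $k$.

By Hoeffding's inequality, independent rounding changes the objective and all $l$ constraint sums by at most $\tau=\sqrt{|P|\log(2l+2)}$ with probability at least $1/2$. The method of pessimistic estimators finds such a rounding deterministically in polynomial time (Raghavan, 1988).

If $\tau\le\theta aL$, the rounded set has at most $2k$ nodes and leaves at most $(1+5\theta)a_iL$ nodes of each color. Otherwise $|P|=O(\log(2l+2)/(\theta a)^2)$, and exhaustive search takes polynomial time for fixed $\rho$ and $a$.

**Arbitrary parameters.** Run the loop of Step 3 from an empty set and return the result. The proof of (12), with no departures, gives $\gamma=2/\theta$. The running time is now polynomial even when $\rho$ and the quotas are part of the input, at the price of a factor $O(1/\rho)$ in the ratio. In particular, $\kappa=30/\theta$ gives ratio $O(1/\rho^2)$ and, for $n\ge\kappa$, recourse $O(\log n/\rho)$ for arbitrary quotas.
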